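# A Restricted Isometry Barrier for Matrix-Free Pursuits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stagewise pursuits aim to find a $K$-sparse vector with far fewer than $K$ applications of the measurement matrix and its adjoint. This paper asks how large the restricted isometry constant can be before this becomes impossible. We consider real, noiseless measurements and algorithms that access the matrix only through such applications. For any fixed bound on $\delta_{2K}$ strictly between $(7+4\sqrt2)/17\approx0.7445$ and $1$, and for large $K$, every algorithm needs $K$ applications in the worst case. This holds even with randomisation and unlimited computation, and with these resources $K+1$ applications suffice. In the other direction, we give a randomised polynomial time algorithm that works for $\delta_{2K}\le\delta_0$, where the non-explicit constant $\delta_0$ is strictly larger than $1/\sqrt2$, the sharp bound for $\ell_1$ minimisation. It reaches relative accuracy $\epsilon$ with an expected $O(\log(2K)\log(1/\epsilon))$ applications. For isometry constants of order $tK$, with $t\ge2$ an integer, we locate the transition from $O(1)$ to $K$ applications, at fixed accuracy, to within one unit of the restricted condition number.**

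***Index Terms*— Sparse Recovery, Stagewise Selection, Restricted Isometry, Query Complexity, Compressed Sensing.**

## I. Introduction

Let $\Phi\in\mathbb R^{M\times N}$ and $x=\Phi y$, where $y$ has at most $K$ non-zero elements. In large problems $\Phi$ is usually available as a pair of routines that apply $\Phi$ and $\Phi^T$, and calls to these routines dominate the cost of recovering $y$.

Blumensath and Davies [1] singled out the resulting weakness of classical greedy methods: adding one element at a time costs at least $K$ calls. Their stagewise weak gradient pursuit adds many elements for every two calls, and its analysis, unlike that of StOMP [2], covers general matrices. Their experiments show large savings. Their theorems require a restricted isometry constant of order $K^{-1/2}$ and do not establish any saving.

This leaves a question that does not depend on the selection rule. *For which restricted isometry constants can any method avoid paying once per element?*

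For small constants, CoSaMP [3] and Iterative Hard Thresholding [4] do so. At the other extreme, $\delta_{2K}<1$ is enough to make $y$ unique. Between the two lies the bound $\delta_{2K}<1/\sqrt2$ of Cai and Zhang [5] for $\ell_1$ minimisation, which is sharp for that method by an example of Davies and Gribonval [6]. To our knowledge, no polynomial time algorithm was known to work under a larger fixed bound on $\delta_{2K}$, and no unconditional result excluded fast recovery at a fixed bound below one.

We prove results of both kinds. For an integer $t\ge2$ put
$$\rho_t=\sqrt{1-1/t},\qquad \bar\rho_t=\frac{1+\rho_t}{3-\rho_t}.$$
Let $Q_t(K,\delta)$ be the least number of calls with which a randomised algorithm achieves $\|\hat y-y\|\le\|y\|/2$ with probability at least $2/3$, for all matrices with $\delta_{tK}\le\delta$ and all $K$-sparse $y$. For fixed $t$ and $\delta$ and large $K$ we show that
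$$Q_t(K,\delta)=\begin{cases}O(1)&\text{if }\delta<\rho_t,\\ O(\log K)&\text{if }t=2\text{ and }\delta\le\delta_0,\\ K\text{ or }K+1&\text{if }\bar\rho_t<\delta<1,\end{cases}\tag{1}$$
where $\delta_0>1/\sqrt2$ is an absolute constant. The critical value of $\delta_{2K}$ for stagewise recovery is therefore strictly larger than the $\ell_1$ bound $0.7071\ldots$ and at most $0.7445\ldots$.

### A. Paper Overview

Section II defines the class of algorithms and reviews earlier lower bounds. Section III develops fast recovery, first up to the $\ell_1$ bound and then beyond it. Section IV constructs matrices on which no saving is possible, and Section V discusses the results. The longer proofs are in the appendices.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm. The constant $\delta_s$ is the smallest $\delta$ such that $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ for all $s$-sparse $v$. As in [5], columns need not have unit length. We assume $N\ge tK$.

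The set $S$ has $K$ elements and contains the support of $y$. The vector $v_\Gamma$ agrees with $v$ on $\Gamma$ and vanishes elsewhere, $1_\Gamma$ is the indicator vector of $\Gamma$, and $\Phi_\Gamma$ is a column sub-matrix. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. We often use the bound [3, Proposition 3.5]
$$\|\Phi v\|\le\sqrt{1+\delta_K}\,\big(\|v\|+\|v\|_1/\sqrt K\big)\quad\text{for all }v.\tag{2}$$

## II. Matrix-Free Pursuits

A *matrix-free algorithm* receives $x$, the dimensions, $K$ and a bound on the isometry constant. It may apply $\Phi$ or $\Phi^T$ to adaptively chosen vectors, and the answers are exact. Between applications it may perform any measurable, possibly randomised, computation. Gradient pursuits, iterative thresholding, message passing and first order $\ell_1$ solvers all belong to this class. So do StOMP and CoSaMP when their least squares problems are solved by conjugate gradients.

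With unlimited computation, about one application per element is always enough.

*Proposition 1:* If $\delta_{2K}<1$, then $K+1$ applications of $\Phi^T$ recover any given $K$-sparse $y$ with probability one.

*Proof:* Draw a Gaussian $U\in\mathbb R^{M\times(K+1)}$, compute $U^T\Phi$, and search all supports $\Gamma$ of size $K$ for a solution of $U^T\Phi z=U^Tx$. If $x$ is outside the range of $\Phi_\Gamma$, then $U^T[\Phi_\Gamma,x]$ is almost surely invertible and there is no solution on $\Gamma$. Otherwise $\Gamma$ contains the support of $y$, and $y$ is almost surely the only solution on $\Gamma$. ∎

Lower bounds on the number of applications are known for eigenvector problems [7], linear systems [8] and several planted problems [9]. For regression with random designs, [10] and [11] determine the best error of first order methods with a fixed number of iterations. These results do not concern restricted isometry classes.

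Closest in aim is [12]. It shows, assuming a form of the small-set expansion hypothesis, that the restricted condition number limits the sparsity attainable in polynomial time. Our lower bound is confined to matrix-free algorithms, but it needs no hypothesis and gives an explicit constant close to that of [5].

## III. Recovery in a Few Stages

Both algorithms in this section shrink a region known to contain $y$. Restart schemes of this general kind have been used for $\ell_1$ problems before, see [16]. The region used here keeps the cost of a stage independent of $K$ and $N$.

### A. A Single Stage

Call a pair $(c,R)$ *valid* if $\|y-c\|\le R$ and $\|y-c\|_1\le8\sqrt KR$.

*Lemma 1:* Let $\delta_{2K}<1$ and $0<\varepsilon<1$. From $(c,R)$ one can compute a list of $O(1/\varepsilon)$ vectors, using $O(\varepsilon^{-5})$ applications and polynomial time. If the pair is valid, the list contains a $z$ whose error $h=y-z$ satisfies
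$$\|h\|\le(1+\varepsilon)R,\qquad\|\Phi h\|\le2\varepsilon R,\qquad\|h_{S^c}\|_1\le\|h_S\|_1+\varepsilon\sqrt KR.\tag{3}$$

*Proof:* Let $\varrho$ run through a grid of spacing $\varepsilon\sqrt KR/2$ covering $\|c\|_1\pm9\sqrt KR$. For each value, apply the Frank–Wolfe method to
$$f(z)=\|z-c\|^2+\varepsilon^{-2}\|x-\Phi z\|^2$$
on the convex set
$$\mathcal Z=\{z:\ \|z-c\|\le2R,\ \|z-c\|_1\le9\sqrt KR,\ \|z\|_1\le\varrho\}.$$
Values for which no point of $\mathcal Z$ is found are skipped. Each iteration needs two applications and one approximate linear minimisation over $\mathcal Z$, which does not involve $\Phi$.

For one grid value, $\varrho-\|y\|_1$ lies between $\varepsilon\sqrt KR/2$ and $\varepsilon\sqrt KR$. Then $\mathcal Z$ contains a ball of radius $\varepsilon R/(2\sqrt N)$ around $y$, so the linear problems can be solved in polynomial time.

Put $\|v\|_\circ^2=\|v\|^2+\varepsilon^{-2}\|\Phi v\|^2$. By (2), $\mathcal Z$ has diameter $O(R/\varepsilon)$ in this norm. After $n$ iterations $f$ exceeds its minimum by $O(R^2/(\varepsilon^2n))$ [15, Theorem 1], which is at most $\varepsilon^2R^2$ for some $n=O(\varepsilon^{-4})$.

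The minimiser $z^\star$ satisfies $\|u-z^\star\|_\circ^2\le f(u)-f(z^\star)$ for all $u\in\mathcal Z$. Taking $u=y$ and $u=z$ gives $\|h\|_\circ\le(1+\varepsilon)R$, which implies the first two bounds. The third follows from $\|z\|_1\le\|y\|_1+\varepsilon\sqrt KR$. ∎

### B. Up to the $\ell_1$ Bound

The next inequality is the core of [5]. We repeat its proof in Appendix I because we later need to study when it is nearly tight.

*Lemma 2:* Let $\delta_{tK}\le\delta<\rho_t$ and $e\ge0$. If $\|h_{S^c}\|_1\le\|h_S\|_1+\sqrt Ke$, then $\|h\|\le C(\|\Phi h\|+e)$, where $C$ depends only on $t$ and $\delta$.

*Theorem 1:* Fix an integer $t\ge2$ and $\delta<\rho_t$. There is a deterministic polynomial time matrix-free algorithm that, whenever $\delta_{tK}\le\delta$, $y$ is $K$-sparse and $0<\epsilon\le1/2$, achieves $\|\hat y-y\|\le\epsilon\|y\|$ with $O(\log(1/\epsilon))$ applications. The implied constant depends only on $t$ and $\delta$.

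*Proof:* A round starts from a $K$-sparse $c$, initially zero, and sets $R=\|x-\Phi c\|/\sqrt{1-\delta}$. This pair is valid. For a small enough constant $\varepsilon$, Lemmas 1 and 2 give a list of bounded length containing a $z$ with
$$\|y-z\|\le R\sqrt{1-\delta}/6.\tag{4}$$
Keep the $K$ largest entries of each list member, which at most doubles its error, and choose the result with the smallest residual. This residual is at most $(2\sqrt2/6)\|x-\Phi c\|$. Each round therefore halves the residual, and the lower isometry bound converts this into the stated error. ∎

### C. Beyond the $\ell_1$ Bound

Just above $1/\sqrt2$, a stage may make no progress. However, its error is then so rigidly structured that one of two computable directions correlates with it.

*Lemma 3:* There is an $\varepsilon_0\in(0,1/100)$ with the following property. Let $K\ge1/\varepsilon_0$ and $\delta_{2K}\le1/\sqrt2+\varepsilon_0$. Suppose that $h=y-z$ satisfies (3) with $\varepsilon=\varepsilon_0$ and that $\|h\|\ge(1-\varepsilon_0)R>0$. Select
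$$J=\{i:\ |z_i|\ge R/(6\sqrt K)\}.$$
Then $|J|\ge2$ and at least one of the following holds.

(a) The unit vector $\psi=-\operatorname{sign}(z_J)/\sqrt{|J|}$ satisfies $\langle\psi,h\rangle\ge\varepsilon_0R$.

(b) The two smallest eigenvalues of $\Phi_J^T\Phi_J$ differ by at least $\varepsilon_0$, and a unit eigenvector $q$ of the smallest satisfies $|\langle q,h\rangle|\ge\varepsilon_0R$.

The proof is in Appendix II.

*Theorem 2:* (Recovery beyond $1/\sqrt2$) There are an absolute constant $\delta_0>1/\sqrt2$ and a randomised matrix-free algorithm such that, whenever $\delta_{2K}\le\delta_0$, $y$ is $K$-sparse and $0<\epsilon\le1/2$, the algorithm returns $\hat y$ with $\|\hat y-y\|\le\epsilon\|y\|$. In expectation it uses $O(\log(2K)\log(1/\epsilon))$ applications and polynomial time.

*Proof:* Take $\delta_0=1/\sqrt2+\varepsilon_0$. For $K<1/\varepsilon_0$ use Proposition 1, whose search is then polynomial. Otherwise run Lemma 1 on $(c,R)$ with $\varepsilon=\varepsilon_0^2/32$.

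For each listed $z$ with $2\le|J|\le40K$, compute a unit vector $\tilde q$ by $O(\log K)$ steps of the power method on $40I-\Phi_J^T\Phi_J$, from a Gaussian start. This matrix is positive semidefinite, because $J$ splits into at most 20 sets of size at most $2K$. Add to the list the three vectors
$$z+\tfrac12\varepsilon_0R\,d,\qquad d\in\{\psi,\tilde q,-\tilde q\}.$$

Suppose that $(c,R)$ is valid, let $z$ satisfy (3), and put $R'=R\sqrt{1-\varepsilon_0^2/8}$. If $\|h\|<(1-\varepsilon_0)R$, then $z$ is already within $R'$ of $y$.

Otherwise Lemma 3 applies. Since $z=-h$ outside $S$, we have $|J|\le K+36(1+\varepsilon)^2K\le40K$. In case (b) the eigenvalue gap ensures that $\tilde q$ is within $\varepsilon_0/4$ of $\pm q$, except with a probability that can be made any small constant. In either case one of the directions has $\langle d,h\rangle\ge\varepsilon_0R/2$, and so
$$\|h-\tfrac12\varepsilon_0Rd\|^2\le\big((1+\varepsilon)^2-\varepsilon_0^2/4\big)R^2\le R'^2.$$
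By (3), $\|h\|_1\le3\sqrt KR$, and the step has $\ell_1$ norm at most $\sqrt KR$. Thus some list member forms a valid pair with $R'$.

Repeat the construction from every list member to a constant depth. With probability at least $1/2$ this produces a list of bounded length that contains a vector satisfying (4). Complete the round as in Theorem 1. Whether the residual has been halved can be checked, and a failed round is repeated. ∎

## IV. One Application per Element

We now build a dictionary in which every column has the same correlation with $x$, so that the first selection step learns nothing. The support is marked only by a sparse null vector of the remaining rows. Hidden sparse directions of small variance were used in [13] and [14] to give conditional evidence that sparse regression is hard. Here a single constant row lifts the hidden direction and keeps the isometry constant close to $\rho_t$.

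### A. The Dictionary

Let $K\to\infty$ and $L=\log(N/K)\to\infty$, and put $M=\lceil CKL\rceil$ for a constant $C\ge1$. Draw $S$ uniformly among the sets of size $K$. Let $w$ vanish outside $S$ and have independent entries on $S$, uniform on $[1,1+1/L]$. With an independent standard Gaussian $G\in\mathbb R^{M\times N}$ and a constant $\beta>0$, define
$$Z=G\Big(I-\frac{ww^T}{\|w\|^2}\Big),\qquad\Phi=\begin{bmatrix}\sqrt{\beta/(tK)}\;1^T\\ Z/\sqrt M\end{bmatrix},\qquad y=\frac{Kw}{\|w\|_1}.\tag{5}$$
This $\Phi$ has $M+1$ rows, and $x=\Phi y$ is the fixed vector $(\sqrt{\beta K/t},0,\dots,0)^T$.

*Lemma 4:* Let $m$ be the positive root of $m^2+(\beta-1)m=\beta\rho_t^2$, and let $\varepsilon>0$. If $C$ is large enough, then with probability tending to one all $tK$-sparse $v$ satisfy
$$(1-m-\varepsilon)\|v\|^2\le\|\Phi v\|^2\le(1+\beta+\varepsilon)\|v\|^2.$$

*Proof:* For large $C$, the matrix $G/\sqrt M$ has $\delta_{(t+1)K}\le\varepsilon/2$ with probability tending to one [17]. The projection of $v$ orthogonal to $w$ is $(t+1)K$-sparse, and $w/\|w\|$ is within $O(1/L)$ of $1_S/\sqrt K$. Hence $\|\Phi v\|^2$ is within $\varepsilon\|v\|^2$ of
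$$\|v\|^2+\frac{\beta}{tK}\langle1,v\rangle^2-\frac1K\langle1_S,v\rangle^2.\tag{6}$$
The upper bound follows from the Cauchy–Schwarz inequality.

Suppose that $v$ has $uK$ non-zero entries in $S$, where $0\le u\le1$. We can write $\langle1_S,v\rangle=a\sqrt{uK}$ and $\langle1_{S^c},v\rangle=b\sqrt{(t-u)K}$ with $a^2+b^2\le\|v\|^2$. The last two terms of (6) form a quadratic form in $(a,b)$ with trace $\beta-u$ and determinant $-\beta u(t-u)/t$. Since $u(t-u)\le t-1$,
$$m^2+(\beta-u)m-\beta u(t-u)/t\ge0.$$
The smaller eigenvalue of this form is therefore at least $-m$. ∎

### B. The Lower Bound

*Proposition 2:* Fix $C\ge1$. Any algorithm that makes at most $K-1$ adaptive applications of $Z$ and $Z^T$ returns a vector whose normalised inner product with $w$ tends to zero in probability.

The proof is in Appendix III.

*Theorem 3:* (The barrier) Fix an integer $t\ge2$ and $\delta\in(\bar\rho_t,1)$. Let $K\to\infty$ and $N/K\to\infty$. There is a random pair $(\Phi,y)$, where $\Phi$ has $O(K\log(N/K))$ rows and $y$ is $K$-sparse, such that:

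1) $\delta_{tK}(\Phi)\le\delta$ with probability tending to one;
2) every matrix-free algorithm with at most $K-1$ applications has $\|\hat y-y\|\ge(1-o(1))\|y\|$ with probability tending to one.

Consequently, $Q_t(K,\delta)\in\{K,K+1\}$ for all large $K$.

*Proof:* Take $\beta=1$ in (5), so that $m=\rho_t$. By Lemma 4 the restricted eigenvalues lie within $\varepsilon$ of $[1-\rho_t,2]$. Multiplying $\Phi$ by $\sqrt{2/(3-\rho_t)}$ gives $\delta_{tK}\le\bar\rho_t+\varepsilon$, which proves 1) for small $\varepsilon$.

The observation and the first row are deterministic, so an application of $\Phi$ or $\Phi^T$ can be simulated by one of $Z$ or $Z^T$. As $y$ is parallel to $w$, Proposition 2 gives 2). An algorithm that succeeded with probability $2/3$ on every admissible input would contradict 1) and 2). Proposition 1 supplies the upper bound. ∎

The barrier does not rely on unusual column norms. The choice $\beta=1-1/(2t)$ gives $m=\beta$, and no rescaling is needed. Theorem 3 then holds for every $\delta>1-1/(2t)$, in particular for $\delta_{2K}$ above $3/4$, with all column norms equal to $1+o(1)$.

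## V. Discussion and Conclusion

Theorems 1 to 3 establish (1). Table I lists the first values. In terms of the restricted condition number $(1+\delta)/(1-\delta)$, the two bounds are $(1+\rho_t)/(1-\rho_t)$ and $2/(1-\rho_t)$. Both grow like $4t$, and they differ by exactly one.

**Table I:** Worst case number of applications for fixed accuracy and large $K$.

| Constant | $O(1)$ suffice below | $K$ are needed above |
|---|---|---|
| $\delta_{2K}$ | $0.7071\ldots$ | $0.7445\ldots$ |
| $\delta_{3K}$ | $0.8164\ldots$ | $0.8319\ldots$ |
| $\delta_{4K}$ | $0.8660\ldots$ | $0.8744\ldots$ |

The saving sought in [1] is thus available, by other stagewise methods, throughout the range in which the isometry constant guarantees $\ell_1$ recovery. Slightly beyond that range it disappears entirely, although $y$ is still stably determined by $x$. No choice of selection rule, coefficient update or pruning step changes this.

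The exact critical value remains open, and Theorem 2 shows that for $t=2$ it is not the $\ell_1$ bound. That theorem gives no explicit margin, and its algorithm is not meant for practical use. The lower bound does not cover methods that read the entries of $\Phi$ or exploit a known description of it. We have not treated noise in the upper bounds.

## Appendix I: Proof of Lemma 2

Assume $h\ne0$. Let $\Gamma$ index the $K$ largest entries of $h$ in magnitude and put $a=(\|h_\Gamma\|+e)/\sqrt K$. Then $\|h_{\Gamma^c}\|_\infty\le a$ and $\|h_{\Gamma^c}\|_1\le Ka$. Let $H$ be the restriction of $h$ to $\Gamma$ and to the $k$ further indices with $|h_i|>a/(t-1)$. Put $w=h-H$ and $X=\|H\|$.

The numbers $(t-1)|w_i|/a$ lie in $[0,1]$ and sum to at most the integer $(t-1)K-k$. They are therefore the inclusion probabilities of a random set of at most that size. Let $Y$ equal $a\operatorname{sign}(w_i)/(t-1)$ on this set and zero elsewhere. Then $\mathbb EY=w$ and $\mathbb E\|Y\|^2\le(X+e)^2/(t-1)$.

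With $\theta=\rho_t/(1+\rho_t)$, define the $tK$-sparse vectors
$$\ell=H+\theta Y,\qquad v=(1-2\theta)H-\theta Y.\tag{7}$$
Since $\ell+v=2(1-\theta)H$ and $\ell-v=2\theta(H+Y)$,
$$\mathbb E\|\Phi\ell\|^2-\mathbb E\|\Phi v\|^2=4\theta(1-\theta)\langle\Phi H,\Phi h\rangle.\tag{8}$$
This identity uses only $\mathbb EY=w$. Applying the isometry bounds to both sides gives
$$4(1-\theta)^2(\rho_t-\delta)X^2-\frac{2\delta\theta^2}{t-1}(2Xe+e^2)\le\sqrt2\,X\|\Phi h\|.$$
Hence $X=O(\|\Phi h\|+e)$. Finally, $\|h\|\le X+\sqrt Ka\le2X+e$. ∎

## Appendix II: Proof of Lemma 3

If the lemma is false, there is a sequence of counterexamples with $\varepsilon_0\to0$, and hence $K\to\infty$. All asymptotic notation refers to this sequence. Let $\theta=\sqrt2-1$, so that $1-2\theta=\theta^2$. Rescale $\Phi$ by a bounded factor so that
$$(\theta^2-o(1))\|u\|^2\le\|\Phi u\|^2\le\|u\|^2\quad\text{for all $2K$-sparse }u.\tag{9}$$
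Write $A=\Phi^T\Phi$ and $d_i=A_{ii}\in[\theta^2-o(1),1]$.

Let $\Gamma$ index the $K$ largest entries of $h$ in magnitude. Put $H=h_\Gamma$, $w=h-H$ and $s_i=\operatorname{sign}(w_i)$. Scale $y$, $z$ and $R$ so that $\|H\|^2=K$. Then $\|w\|_\infty\le1$, and (3) gives $\|w\|^2\le\|w\|_1\le\|H\|_1+o(\sqrt KR)$. As $\|h\|=(1+o(1))R$, it follows that
$$1-o(1)\le R^2/K\le2+o(1),\quad\|\Phi h\|=o(\sqrt K),\quad\|w\|_1\le\|H\|_1+o(K)\le K+o(K).\tag{10}$$
Call a vector *negligible* if its $\ell_1$ norm is $o(K)$ and its $\ell_2$ norm is $o(\sqrt K)$. By (2), its image under $\Phi$ has norm $o(\sqrt K)$.

*Step 1: Consequences of near equality.* Let $E$ be any set of $o(K)$ indices outside $\Gamma$. Set $w$ to zero on $E$ and shrink it by a factor $1-o(1)$, so that $\|w\|_1\le K-|E|-K^{2/3}$. This change is negligible and preserves (10), so we keep the names $w$ and $h=H+w$.

Let $\pi$ be any vector with $|\pi_i|\le\min(|w_i|,1-|w_i|)$ and $\sum_is_i\pi_i=0$. Choose $m=w\pm\pi$ with a fair random sign. Given $m$, include each $i$ in a set $\Omega$ independently with probability $|m_i|$, and put $Y=s_\Omega$. Then $\mathbb EY=w$, and $\mathbb E|\Omega|=\|w\|_1$ for either sign.

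By Bernstein's inequality, $|\Gamma\cup E\cup\Omega|\le2K$ outside an event of probability $e^{-cK^{1/3}}$. The quantities below are bounded by polynomials in $K+|\Omega|$, so this event contributes $o(1)$ to their expectations.

Define $\ell$ and $v$ by (7). From (8),
$$\mathbb E\big(\|\Phi\ell\|^2-\theta^2\|\ell\|^2\big)+\mathbb E\big(\|v\|^2-\|\Phi v\|^2\big)=\theta^2(1-\theta^2)(\|w\|_1-K)+o(K).$$
By (9), each term on the left is at least $-o(K)$, also conditionally on the sign. Hence both terms are $o(K)$ for either sign, and $\|w\|_1=K-o(K)$. With (10) and $\|H\|^2=K$, this gives
$$\|H\|_1=K-o(K),\qquad\sum_{i\in\Gamma}(|H_i|-1)^2=o(K).\tag{11}$$

A positive semidefinite matrix $B$ of norm at most one satisfies $\|Bu\|^2\le u^TBu$. Apply this to the restrictions of $I-A$ and $A-(\theta^2-o(1))I$ to $\Gamma\cup E\cup\Omega$. On that set, $Av=v$ and $A\ell=\theta^2\ell$ up to errors of mean square $o(K)$. Now $\ell-v=2\theta(H+Y)$ and $\theta^2\ell-v=2\theta(1-\theta)Y$, so
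$$\mathbb E\big\|\big(A(H+Y)-(1-\theta)Y\big)_{\Gamma\cup E\cup\Omega}\big\|^2=o(K).$$

Fix the sign. For $i\in\Gamma\cup E$, the mean of $(A(H+Y))_i$ is $(Ah\pm A\pi)_i$. For other $i$, its mean given $i\in\Omega$ is $(Ah\pm A\pi)_i+d_i(s_i-m_i)$. The terms in $Ah$ can be dropped, because any $2K$ entries of $Ah$ have squared norm at most $\|\Phi h\|^2=o(K)$. Jensen's inequality now gives, for both signs,
$$\|(A\pi)_{\Gamma\cup E}\|^2+\sum_i|m_i|\Big(\pm(A\pi)_i+d_i(s_i-m_i)-(1-\theta)s_i\Big)^2=o(K).\tag{12}$$

*Step 2: The tail is short.* Take $E=\emptyset$ and $\pi=0$. Then (12) reads
$$\sum_i|w_i|\big(d_i(1-|w_i|)-(1-\theta)\big)^2=o(K).$$
As $1/2<1-\theta<3/5$, the indices with $|w_i|>1/2$ carry only $o(K)$ of $\|w\|_1$. The same holds for those with $|w_i|<1/4$ and $d_i>4/5$.

Let $B$ be the set of indices outside $\Gamma$ with $|w_i|<1/4$ and $d_i\le4/5$, and write $\|w_B\|_1=bK$, so that $b\le1$. We modify the random vector $v$ in two ways:

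- On $\Gamma$, keep each entry independently with probability $1-b/20$, and divide it by this probability.
- On $B$, multiply the inclusion probabilities by $21/20$, and divide the entries by $21/20$.

Neither the mean $\bar v$ nor the expected support size changes. For independent entries,
$$\mathbb E(\|v\|^2-\|\Phi v\|^2)=\|\bar v\|^2-\|\Phi\bar v\|^2+\sum_i(1-d_i)\operatorname{Var}(v_i).$$
The change in this quantity is therefore at most $\theta^2bK(\theta^2/19-1/105)$, and the bracket is negative. The quantity was $o(K)$ before the modification, and by (9) it is at least $-o(K)$ afterwards. Thus $b=o(1)$.

We conclude that $w-w_F$ is negligible, where
$$F=\{i\notin\Gamma:\ 1/4\le|w_i|\le1/2\},\qquad 2K-o(K)\le|F|\le4K.$$

*Step 3: The selected set.* By (3), $\|h_S\|_1\ge\|h\|_1/2-o(K)=K-o(K)$. By (11) and Step 2, $\|h_S\|_1\le|S\cap\Gamma|+|S\setminus\Gamma|/2+o(K)$. So $S$ and $\Gamma$ differ in $o(K)$ indices.

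Outside $S$ we have $z=-h$. By (10), the threshold defining $J$ eventually lies between $1/7$ and $0.24$. Hence $J\setminus\Gamma$ and $F$ differ in $o(K)$ indices. In particular $2\le|J|=O(K)$, and
$$-\langle\operatorname{sign}(z_J),h\rangle\ge\|w_F\|_1-|J\cap\Gamma|-o(K)=|\Gamma\setminus J|-o(K).$$
Since (a) fails, $|\Gamma\setminus J|=o(K)$. Therefore $h-h_J$ is negligible and
$$\|\Phi h_J\|=o(\|h_J\|).\tag{13}$$

*Step 4: There is only one small eigenvalue.* Suppose that the second smallest eigenvalue of $\Phi_J^T\Phi_J$ tends to zero along a subsequence. The span of the first two eigenvectors then contains a $g$, supported on $J$, with
$$\|g\|^2=K,\qquad\|\Phi g\|=o(\sqrt K),\qquad\sum_{i\in F}s_id_ig_i=0.$$
Let $\mu$ be the average of $s_i\operatorname{sign}(g_i)$ over $F$. Apply Step 1 with $E=J\setminus(\Gamma\cup F)$ and with
$$\pi_i=(\operatorname{sign}(g_i)-\mu s_i)/16\ \text{ on }F,\qquad\pi_i=0\ \text{ elsewhere}.$$
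This $\pi$ is admissible, and $|m_i|\ge1/8-o(1)$ on $F$. Comparing the two signs in (12) shows that on $\Gamma\cup E\cup F$, which contains $J$, the vectors $A\pi$ and $(d_i\pi_i)_i$ differ by $o(\sqrt K)$ in norm. Since $\|\Phi\pi\|=O(\sqrt K)$,
$$o(K)=\langle g,A\pi\rangle=\tfrac1{16}\sum_{i\in F}d_i|g_i|+o(K).$$
Thus $\|g_F\|_1=o(K)$, and removing the $\lfloor K/2\rfloor$ largest entries from $g_F$ leaves a negligible vector. So $g$ is a $2K$-sparse vector plus a negligible one. Then (9) gives $\|\Phi g\|\ge(\theta-o(1))\sqrt K$, a contradiction.

The second eigenvalue is therefore bounded away from zero. By (13), the first tends to zero and $|\langle q,h\rangle|=(1-o(1))R$. Hence (b) eventually holds, contrary to the choice of the sequence. ∎

## Appendix III: Proof of Proposition 2

We compare the true law $\mathbb P$ with the law $\mathbb Q$ under which $Z$ is standard Gaussian and independent of $w$. Truncated likelihood ratios were used for query lower bounds in [7], and the Gaussian conditioning is as in [18]. Here the two laws are mutually singular once $w$ is fixed, so we also integrate over the amplitudes of $w$. Any term of size $O(KL^{3/4})$ is $o(M)$.

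### A. Conditioning

We may take the algorithm to be deterministic and to make exactly $K-1$ queries. Let $V_n$ and $U_n$ be the spans of the vectors to which $Z$ and $Z^T$ have been applied in the first $n$ queries. We may assume that each query vector, $v_n$ or $u_n$, is a unit vector orthogonal to the earlier ones of its kind. Let $V_K$ be the span of $V_{K-1}$ and the output.

Write $\tau_n$ for the first $n$ answers. These determine $V_{n+1}$. Put
$$z_n=P_{V_n}^\perp w,\qquad D_n=\|z_n\|^2,\qquad r_n=-P_{U_n}^\perp ZP_{V_n}w,\qquad m_n=\dim U_n.$$
Fix $0<\eta\le1/(4C)$. Call the run *successful* if $D_{n+1}<(1-\eta)D_0$ for some $n\le K-1$. Let $\nu$ be the first such $n$, or $K-1$ if there is none. Given $w$, this is a stopping time, and $D_n\ge(1-\eta)D_0$ for $n\le\nu$. It suffices to prove that the probability of success tends to zero for each such $\eta$.

Under $\mathbb P$, given $(w,\tau_n)$, the block $P_{U_n}^\perp ZP_{V_n}^\perp$ is standard Gaussian conditioned on mapping $z_n$ to $r_n$. The new part of an answer from $Z^T$ is therefore
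$$g_n:=P_{V_{n-1}}^\perp Z^Tu_n=b_nz_{n-1}+\xi_n,\qquad b_n=\frac{\langle u_n,r_{n-1}\rangle}{D_{n-1}},\tag{14}$$
where $\xi_n$ is standard Gaussian on the orthogonal complement of $V_{n-1}$ and $w$. The new part of an answer from $Z$ is
$$P_{U_{n-1}}^\perp Zv_n=\frac{\langle v_n,w\rangle}{D_{n-1}}r_{n-1}+\sqrt{\frac{D_n}{D_{n-1}}}\,\zeta_n,\tag{15}$$
where $\zeta_n$ is standard Gaussian on $U_{n-1}^\perp$. Under $\mathbb Q$, the left sides of (14) and (15) are standard Gaussian on $V_{n-1}^\perp$ and $U_{n-1}^\perp$. Sums involving $b_k$ or $g_k$ run over the queries to $Z^T$ made so far.

### B. Change of Measure

Let $\Delta_n$ be the volume of the parallelepiped spanned by the $m_n$ vectors $(Z^Tu_k)_S$, with $\Delta_n=1$ if $m_n=0$. Let $\mathcal C_n$ be the part of the cube $[1,1+1/L]^S$ orthogonal to these vectors, with its $(K-m_n)$-dimensional volume measure. Put
$$\Lambda_n=(D_0/D_n)^{M/2}(2\pi D_n)^{m_n/2}\exp\big(-\|r_n\|^2/(2D_n)\big).$$
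For every measurable $F\ge0$ that vanishes unless $D_n>0$ and $\Delta_n>0$, we claim that
$$\mathbb E_{\mathbb P}[F(w,\tau_n)\mid S]=L^K\,\mathbb E_{\mathbb Q}\int_{\mathcal C_n}F(w,\tau_n)\frac{\Lambda_n}{\Delta_n}\,dw.\tag{16}$$

This is clear for $n=0$, and we proceed by induction. For a query to $Z$, Bayes' rule shows that the density of (15) relative to the standard Gaussian is $\Lambda_n/\Lambda_{n-1}$.

For a query to $Z^T$, the vector $g_n$ is standard Gaussian conditioned on $\langle g_n,z_{n-1}\rangle=\langle u_n,r_{n-1}\rangle$, that is, on $\langle Z^Tu_n,w\rangle=0$. The unconditioned density of $\langle g_n,z_{n-1}\rangle$ at this value is $\Lambda_{n-1}/\Lambda_n$. Given $\tau_{n-1}$, the constraint is a smooth function of $(w,g_n)$. By the co-area formula, we may integrate over its zero set in either order wherever both partial gradients are non-zero. The gradient in $g_n$ has norm $\sqrt{D_n}$, and the gradient in $w$ along $\mathcal C_{n-1}$ has norm $\Delta_n/\Delta_{n-1}$. Integrating over $w$ first gives (16).

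A ball of radius $a$ has volume at most $e^{\pi a^2}$ in any dimension. Hence
$$L^K\operatorname{vol}(\mathcal C_n)\le e^{o(M)}.\tag{17}$$

### C. Typical Behaviour under $\mathbb P$

Quantities without a subscript are evaluated at time $\nu$. Let $\gamma=\sum_kb_k^2$. With probability tending to one, and with deterministic error bounds,
$$\gamma+\|r\|^2/D^2=M(1/D-1/D_0)+o(M/K),\tag{18}$$
$$\Big\|\sum_kb_k(\xi_k)_S\Big\|=o(M/\sqrt K),\tag{19}$$
$$\Delta\ge K^{m/2}e^{-o(M)}.\tag{20}$$

For (18), consider $W_n=\sum_{k\le n}b_ku_k+r_n/D_n$, which starts at zero. The left side of (18) is $\|W_\nu\|^2$. A query to $Z^T$ leaves $W_n$ unchanged. By (15), a query to $Z$ adds a centred Gaussian vector on $U_{n-1}^\perp$ with variance $\sigma_n^2=1/D_n-1/D_{n-1}$ per coordinate. These variances are predictable and sum to at most $1/K$ up to time $\nu$.

Thus $\mathbb E\|W_\nu\|^2\le M/K$, and $\|W_n\|^2-\sum_{k\le n}(M-m_k)\sigma_k^2$ is a martingale. Its increments have conditional variance at most $4\|W_{n-1}\|^2\sigma_n^2+2M\sigma_n^4$. By Doob's inequality applied to $W_n$, its variance at time $\nu$ is $O(M/K^2)$. Since $m_k\le K=o(M)$, this proves (18).

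The vector in (19) is a stopped martingale with second moment at most $K\,\mathbb E\gamma\le M$. Markov's inequality gives (19).

For (20), let query $k\le K-1$ be a query to $Z^T$. Consider the vectors supported on $S$ that are orthogonal to $w$, to $V_{k-1}$ and to all earlier $Z^Tu_j$. They form a space of dimension at least $K-k\ge1$. By (14), the projection of $Z^Tu_k$ onto this space is standard Gaussian, and its norm is a lower bound for $\Delta_k/\Delta_{k-1}$. The conditional mean of $\log^+(\sqrt K\Delta_{k-1}/\Delta_k)$ is therefore at most $\frac12\log(K/(K-k))+O(1)$. These bounds sum to $O(K)$, and Markov's inequality gives (20).

We have $-\log(1-a)-a\le a^2$ for $0\le a\le1/2$, and $D\le(1+1/L)^2K$. So (18) and (20) imply
$$\gamma\le(2\eta+o(1))\frac MK,\qquad\log\frac\Lambda\Delta\le\frac{\eta^2M}2+\frac{\gamma K}2+o(M).\tag{21}$$

### D. What a Query Space Can Capture

Let $\varepsilon=L^{-1/4}$. We claim that every subspace $V$ of dimension at most $K$ determines a family $\mathcal I(V)$ of $e^{o(M)}$ sets such that each $S$ of size $K$ contains an $I\in\mathcal I(V)$ with
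$$\|P_V1_{S\setminus I}\|\le\varepsilon\sqrt K.\tag{22}$$

Take a $1/2$-net of the unit sphere of $V$ with at most $5^K$ points. For a net point $p$, let $J(p)=\{i:|p_i|\ge\varepsilon/(4\sqrt K)\}$. This set has at most $16K/\varepsilon^2$ elements.

Start with $B=S$. If $\|P_V1_B\|>\varepsilon\sqrt K$, some net point has $\langle p,1_B\rangle>\varepsilon\sqrt K/2$. Indices outside $J(p)$ contribute at most $\varepsilon\sqrt K/4$, so $|B\cap J(p)|\ge\varepsilon^2K/16$. Remove these indices from $B$ and repeat.

The process ends within $16/\varepsilon^2$ steps. The removed set $I$ has at most $K$ elements and lies in a union of that many sets $J(p)$. There are at most $5^{16K/\varepsilon^2}(256e/\varepsilon^4)^K=e^{o(M)}$ such sets, which proves the claim.

### E. Counting

Consider a successful run with $\nu=n$ that satisfies (18) to (20). Choose $I\in\mathcal I(V_{n+1})$ as in (22) and put $B=S\setminus I$. Success means that $\|P_{V_{n+1}}w\|^2>\eta D_0\ge\eta K$. As $\|w-1_S\|\le\sqrt K/L$, it follows that $|I|\ge\eta K/2$ for large $L$.

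By (22), $\langle z_{k-1},1_B\rangle=|B|+o(K)$ uniformly in $k\le n$. Together with (14), (19) and (21), this gives
$$\sum_kb_k\langle g_k,1_B\rangle=\gamma|B|+o(M).$$
Define
$$Y_B=\exp\left(\frac{\sum_{k\le n}\langle g_k,1_B\rangle^2}{2(|B|+\varepsilon K)}\right).$$
Completing the square shows that
$$\log Y_B\ge\sum_kb_k\langle g_k,1_B\rangle-\tfrac12\gamma(|B|+\varepsilon K)=\tfrac12\gamma|B|-o(M).$$
Insert this into (21) and use $|I|\ge\eta K/2$ and $\eta\le1/(4C)$. We obtain
$$\frac\Lambda\Delta\le Y_B\exp\Big(\frac{2\eta M|I|}K+o(M)\Big)\le Y_B\,e^{L|I|/2+o(M)}.\tag{23}$$
The right side does not depend on the amplitudes of $w$.

Under $\mathbb Q$ and for fixed $B$, each $\langle g_k,1_B\rangle$ is conditionally a centred Gaussian of variance at most $|B|$. Hence $\mathbb E_{\mathbb Q}Y_B\le(1+1/\varepsilon)^{K/2}=e^{o(M)}$.

Now apply (16) to the indicator of the runs under consideration, use (17) and (23), and average over $S=I\cup B$. For each transcript there are $e^{o(M)}$ choices of $I$. The probability of these runs is therefore at most
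$$e^{o(M)}\sum_{\eta K/2\le j\le K}e^{Lj/2}\,\frac{\binom N{K-j}}{\binom NK}\ \le\ e^{o(M)}\sum_{\eta K/2\le j\le K}e^{Lj/2}\Big(\frac{2K}N\Big)^j\ \le\ e^{-\eta KL/4+o(M)}.$$
Since $M=O(KL)$, the sum of these bounds over the $K$ values of $n$ tends to zero. Runs that violate (18), (19) or (20) also have vanishing probability. This proves the proposition. ∎
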